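# A Short Proof of Near Feasibility and Near Optimality for Random Access Networks With Power Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Hu and Ribeiro on stochastic dual descent in multihop random access networks with local channel state information. The hypotheses are theirs: bounded second moments, strict feasibility, and a unique dual minimizer. Their increasing power penalties are read as strictly increasing, and rates vanish with the signal to noise ratio. One drift inequality yields feasibility, the utility bound with its original constant, and concentration of the multipliers. The only probabilistic theorem quoted is the strong law for martingale differences. Ergodic limits are neither assumed nor shown to exist. For penalties that are merely nondecreasing, we prove the theorem under two nondegeneracy conditions and show by example that its physical layer claim is false if either one is dropped.**

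***Index Terms*—Dual descent, Lyapunov drift, random access, wireless networking.**

## I. Introduction

A common way to operate a wireless network is to pose an optimization problem and let terminals solve it online in the dual domain. Hu and Ribeiro [1] do so for multihop random access when each terminal observes only its own outgoing channels. Their main result [1, Theorem 1] says that time averages almost surely satisfy the upper layer constraints, attain nearly optimal utility, and nearly satisfy the capacity constraints imposed by collisions. The last claim is the delicate one. Exchanging multipliers correlates the schedules of different terminals, whereas the capacity formula treats them as independent.

The only proof we know is the one in [1]. It imports two convergence theorems from Ribeiro [2] and replaces time averages by expectations on an ergodic component. It then uses three lemmas: an optional stopping bound on the multipliers, a comparison of conditional and unconditional means, and continuity of mean rates and transmission probabilities.

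General tools exist for parts of this argument. Neely [3] obtains almost sure utility bounds by applying the martingale strong law to the increments of a quadratic Lyapunov function, under a fourth moment assumption that is not available here. Huang and Neely [4] show that multipliers are attracted to the dual optimum when increments are bounded and there are finitely many channel states. Neither work treats the correlation between schedules.

Our proof differs from [1] in two ways. First, we apply Neely's device to Huber's function [5], whose increments have bounded second moments. Piecewise Lyapunov functions have been used before for stochastic gradient descent, e.g., in [6]. Here, three choices of center and radius replace both theorems of [2] and the stopping argument. Second, we compare time averages directly. This needs no ergodic theory and no continuity of rates. From [1] we keep the idea of combining concentration of the multipliers with conditional independence of the schedules, as well as the threshold description of channel access.

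One point of interpretation matters. The model in [1] asks for "increasing" power penalties, while its simulation uses a zero penalty. After recalling the model (Section II) and the algorithm (Section III), we prove all three claims under the strict reading (Section IV). Under the weak reading the physical layer claim is false in general. We give two conditions under which our proof still applies and a counterexample for the omission of each (Section V). Section VI concludes.

## II. Problem Formulation

Terminals are the vertices of a finite graph with symmetric links and no isolated vertices. Let $\mathcal N(i)$ be the set of neighbors of $i$. The terminals that interfere with link $(i,j)$ form the set $\mathcal M_i(j):=(\mathcal N(j)\cup\{j\})\setminus\{i\}$. In slot $t$, terminal $i$ observes its channel gains $\mathbf h_i(t)=\{h_{ij}(t)\}_{j\in\mathcal N(i)}$. These vectors are independent across terminals and i.i.d. in time. The law of each gain $h_{ij}\ge0$ has no atoms.

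Terminal $i$ selects powers $p_{ij}\in[0,p_{ij}^{\max}]$ and access variables $q_{ij}\in\{0,1\}$ with $q_i:=\sum_jq_{ij}\le1$. We group these choices in $\mathbf P$. The attempted and delivered rates of link $(i,j)$ are

$$R_{ij}:=C_{ij}(h_{ij}p_{ij})\,q_{ij}\qquad\text{and}\qquad R_{ij}\prod_{l\in\mathcal M_i(j)}(1-q_l).$$

The rate function $C_{ij}$ is finite, nonnegative, and nondecreasing, and it may jump. We make explicit the physical convention, left unstated in [1], that

$$C_{ij}(\gamma)\to C_{ij}(0)=0\quad\text{as }\gamma\downarrow0.\tag{1}$$

Appendix A shows that it cannot be omitted.

### A. Optimal Operating Point

The vector $\mathbf x$ groups admission rates $a_i^k$, routes $r_{ij}^k$, power budgets $p_i\in[0,p_i^{\max}]$, and variables $\tilde c_{ij}\ge\tilde c^{\min}$, each confined to a compact interval. It also contains auxiliary variables $x_{ij}>0$ and $y_i\in[0,1)$. The link capacity is $c_{ij}:=1+\tilde c_{ij}$. The utility is

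$$f(\mathbf x):=\sum_{i,k}U_i^k(a_i^k)-\sum_iV_i(p_i).$$

The rewards $U_i^k$ are continuous and concave. The penalties $V_i$ are continuous, convex, and, until Section V, strictly increasing.

The slack vector $\mathbf s(\mathbf x,\mathbf P,\mathbf h)$ has the following components, each labeled by its multiplier:

$$\begin{aligned}
s_{\lambda_i^k}&=\sum_{j\in\mathcal N(i)}(r_{ij}^k-r_{ji}^k)-a_i^k, & s_{\alpha_{ij}}&=R_{ij}-x_{ij},\\
s_{\mu_{ij}}&=c_{ij}-\sum_kr_{ij}^k, & s_{\beta_i}&=y_i-q_i,\\
s_{\nu_{ij}}&=\log x_{ij}+\sum_{l\in\mathcal M_i(j)}\log(1-y_l)-\tilde c_{ij},\quad & s_{\xi_i}&=p_i-\sum_{j\in\mathcal N(i)}p_{ij}q_{ij}.
\end{aligned}\tag{2}$$

As usual, a flow is not conserved at its destination. The problem addressed by the algorithm [1, Eq. (11)] is

$$\tilde{\mathsf P}:=\sup_{\mathbf x,\mathbf P(\cdot)}\big\{f(\mathbf x):\ \mathbb E\,\mathbf s(\mathbf x,\mathbf P(\mathbf h),\mathbf h)\ge0\big\},\tag{3}$$

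where the choices of terminal $i$ are functions of $\mathbf h_i$.

### B. Dual Function

Group the multipliers in $\mathbf\Lambda\ge0$ and define

$$g(\mathbf\Lambda):=\sup_{\mathbf x,\mathbf P(\cdot)}\ f(\mathbf x)+\mathbf\Lambda^{\top}\mathbb E\,\mathbf s(\mathbf x,\mathbf P(\mathbf h),\mathbf h).\tag{4}$$

As a supremum of affine functions, $g$ is convex and lower semicontinuous. Restricting the supremum to feasible points gives $g\ge\tilde{\mathsf P}$. We do not need the duality gap to be zero.

## III. Distributed Stochastic Learning Algorithm

Fix a step size $\epsilon>0$ and any $\mathbf\Lambda(1)\ge0$. In slot $t$ the algorithm of [1] picks $\mathbf x(t)$ and $\mathbf P(t)$ to maximize $f(\mathbf x)+\mathbf\Lambda(t)^\top\mathbf s(\mathbf x,\mathbf P,\mathbf h(t))$. Denote the resulting utility and slack by $f(t)$ and $\mathbf s(t)$. The multipliers are then updated as

$$\mathbf\Lambda(t+1)=[\mathbf\Lambda(t)-\epsilon\,\mathbf s(t)]^+.\tag{5}$$

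The maximization separates, so $\mathbf x(t)$ depends only on $\mathbf\Lambda(t)$, and the transmission of terminal $i$ depends only on $\mathbf\Lambda(t)$ and $\mathbf h_i(t)$. Ties may be broken by any measurable rule with the same dependence.

Let $\mathbb E_t$ denote expectation given $\mathbf h(1),\dots,\mathbf h(t-1)$ and put $\bar{\mathbf s}(t):=\mathbb E_t\mathbf s(t)$. The choices made in slot $t$ attain the supremum in (4) at $\mathbf\Lambda(t)$ and are admissible at any other $\mathbf\Gamma\ge0$. Hence

$$\mathbf\Lambda(t)^\top\bar{\mathbf s}(t)=g(\mathbf\Lambda(t))-f(t),\qquad(\mathbf\Lambda(t)-\mathbf\Gamma)^\top\bar{\mathbf s}(t)\ge g(\mathbf\Lambda(t))-g(\mathbf\Gamma).\tag{6}$$

We use three properties of the maximizer $\mathbf x(t)$:

$$\begin{gathered}V_i(p_i(t))-V_i(0)\le\xi_i(t)\,p_i^{\max},\\ x_{ij}(t)=\nu_{ij}(t)/\alpha_{ij}(t)\ \text{ if }\alpha_{ij}(t)>0,\qquad y_j(t)=0\ \text{ if }\beta_j(t)<\nu_{ij}(t).\end{gathered}\tag{7}$$

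The first compares $p_i(t)$ with $0$ and the second is stationarity. The third holds because $j\in\mathcal M_i(j)$, so the coefficient of $\log(1-y_j)\le-y_j$ is at least $\nu_{ij}(t)$.

Channel access is governed by

$$W_{ij}(h,\mathbf\Lambda):=\max_{0\le p\le p_{ij}^{\max}}\alpha_{ij}C_{ij}(hp)-\xi_ip-\beta_i,\qquad W_i(\mathbf h_i,\mathbf\Lambda):=\max_jW_{ij}(h_{ij},\mathbf\Lambda).\tag{8}$$

As in [1], the maximum over $p$ is taken to be attained; right continuity of $C_{ij}$ suffices. Terminal $i$ transmits if $W_i>0$ and is silent if $W_i<0$.

## IV. Feasibility and Optimality

Write $\langle Z\rangle:=\frac1T\sum_{t=1}^TZ(t)$. Write $A\lesssim A'$ when $\limsup_{T\to\infty}(A-A')\le0$ almost surely.

***Theorem 1:*** Consider the network and algorithm of Sections II and III, with rates satisfying (1) and strictly increasing penalties. Assume that:

- (h1) The iterates are well defined and $\mathbb E_t\|\mathbf s(t)\|^2\le\hat S^2$, for all $t$ and all step sizes considered.
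- (h2) Some point satisfies all constraints of (3) strictly.
- (h3) The function $g$ has a unique minimizer $\mathbf\Lambda^*$ on $\mathbf\Lambda\ge0$.

Then the following hold.

**i) Near feasibility of physical layer constraints.** There is a deterministic $M(\epsilon)$, tending to $0$ as $\epsilon\to0$, such that on every link

$$\langle c_{ij}\rangle\lesssim\Big\langle R_{ij}\prod_{l\in\mathcal M_i(j)}(1-q_l)\Big\rangle+M(\epsilon).\tag{9}$$

**ii) Feasibility of upper layer constraints.**

$$\langle a_i^k\rangle\lesssim\sum_j\langle r_{ij}^k-r_{ji}^k\rangle,\qquad\sum_k\langle r_{ij}^k\rangle\lesssim\langle c_{ij}\rangle,\qquad\sum_j\langle p_{ij}q_{ij}\rangle\lesssim\langle p_i\rangle.\tag{10}$$

**iii) Utility yield.**

$$\tilde{\mathsf P}-f(\langle\mathbf x\rangle)\lesssim\epsilon\hat S^2/2.\tag{11}$$

The statement in [1] presupposes that the time averages converge. When they do, (9)–(11) are exactly [1, Eqs. (33)–(36)]. When they do not, the inequalities still hold at every limit point. Claim i) has content only if (h1) holds for arbitrarily small step sizes, so we assume this when proving it.

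### A. Proof of Theorem 1

We quote the strong law for martingale differences in the following form; see, e.g., [3, Theorem 4]. If $Z(t)$ is a function of $\mathbf h(1),\dots,\mathbf h(t)$ and $\sup_t\mathbb E[Z(t)^2]<\infty$, then

$$\langle Z\rangle-\langle\mathbb E_tZ\rangle\to0\quad\text{a.s.}\tag{12}$$

The proof has three parts:

- A1) A drift inequality gives ii), iii), and concentration of $\mathbf\Lambda(t)$ near $\mathbf\Lambda^*$ (Lemma 1).
- A2) At $\mathbf\Lambda^*$, a terminal is almost never indifferent between transmission and silence (Lemma 2).
- A3) Transmission probabilities are therefore nearly constant in time, which gives i).

***Lemma 1:*** Assume (h1). Fix a center $\mathbf\Gamma\ge0$ and a radius $\rho>0$, and let $w(t):=\min\{1,\rho/\|\mathbf\Lambda(t)-\mathbf\Gamma\|\}$. Then

$$\frac{\rho\,\|\mathbf\Lambda(T+1)\|}{\epsilon T}+\big\langle w\,(\mathbf\Lambda-\mathbf\Gamma)^\top\bar{\mathbf s}\big\rangle\lesssim\frac{\epsilon\hat S^2}2.\tag{13}$$

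*Proof:* Let $\Phi(\mathbf v)$ equal $\|\mathbf v\|^2/2$ for $\|\mathbf v\|\le\rho$ and $\rho\|\mathbf v\|-\rho^2/2$ otherwise. Its gradient is the projection onto the ball of radius $\rho$, which is bounded by $\rho$ and is 1-Lipschitz. Put $\mathbf v(t):=\mathbf\Lambda(t)-\mathbf\Gamma$ and $D(t):=\Phi(\mathbf v(t)-\epsilon\mathbf s(t))-\Phi(\mathbf v(t))$. These two properties of the gradient give

$$|D(t)|\le\rho\epsilon\|\mathbf s(t)\|,\qquad\mathbb E_tD(t)\le-\epsilon\,w(t)\,\mathbf v(t)^\top\bar{\mathbf s}(t)+\epsilon^2\hat S^2/2.$$

The projection in (5) does not increase the distance to $\mathbf\Gamma$, so

$$\sum_{t=1}^TD(t)\ge\Phi(\mathbf v(T+1))-\Phi(\mathbf v(1))\ge\rho\|\mathbf\Lambda(T+1)\|-\text{const}.$$

Divide by $\epsilon T$ and apply (12) to $D$. ∎

We now use (13) three times.

*Feasibility.* Take $\mathbf\Gamma=\mathbf\Lambda^*$. The second term in (13) is nonnegative by (6). Letting $\rho\to\infty$ through the integers gives $\mathbf\Lambda(T+1)/T\to0$ a.s. By (5), $\epsilon\mathbf s(t)\ge\mathbf\Lambda(t)-\mathbf\Lambda(t+1)$. Summing over $t$ yields, componentwise,

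$$0\lesssim\langle\mathbf s\rangle.\tag{14}$$

This contains ii).

*Utility.* Let $\sigma>0$ be the smallest slack of the point in (h2), and let $\Delta>0$ bound $\max f-\min f$. Take $\mathbf\Gamma=0$ and $\rho=2\Delta/\sigma$. The quantity $\mathbf\Lambda(t)^\top\bar{\mathbf s}(t)=g(\mathbf\Lambda(t))-f(t)$ is at least $\tilde{\mathsf P}-f(t)$. Inserting the point of (h2) in (4) shows that it is also at least $\sigma\|\mathbf\Lambda(t)\|-\Delta$. Consequently,

$$w(t)\,\mathbf\Lambda(t)^\top\bar{\mathbf s}(t)\ge\tilde{\mathsf P}-f(t).$$

Indeed, if $\|\mathbf\Lambda(t)\|\le\rho$ then $w(t)=1$, and otherwise the left side is at least $\sigma\rho-\Delta=\Delta$. Claim iii) follows from (13) and Jensen's inequality $\langle f\rangle\le f(\langle\mathbf x\rangle)$.

*Concentration.* Take $\mathbf\Gamma=\mathbf\Lambda^*$ and any $\rho>0$. By (h3) and lower semicontinuity, there is $m(\rho)>0$ such that $g-g(\mathbf\Lambda^*)\ge m(\rho)$ on the compact set $\{\mathbf\Lambda\ge0:\|\mathbf\Lambda-\mathbf\Lambda^*\|=\rho\}$. If $\|\mathbf\Lambda(t)-\mathbf\Lambda^*\|\ge\rho$, this set contains $\mathbf\Lambda^*+w(t)(\mathbf\Lambda(t)-\mathbf\Lambda^*)$. Convexity then gives $w(t)[g(\mathbf\Lambda(t))-g(\mathbf\Lambda^*)]\ge m(\rho)$. By (6) and (13),

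$$\big\langle\mathbb I\{\|\mathbf\Lambda-\mathbf\Lambda^*\|\ge\rho\}\big\rangle\lesssim\frac{\epsilon\hat S^2}{2m(\rho)}.\tag{15}$$

Call a process $Z(t)\ge0$ *negligible* if $\langle Z\rangle\lesssim\delta(\epsilon)$ for a deterministic $\delta(\epsilon)$ that tends to $0$ with $\epsilon$. Say that $Z$ *vanishes at* $\mathbf\Lambda^*$ if $Z(t)\le\omega(\|\mathbf\Lambda(t)-\mathbf\Lambda^*\|)$, where $\omega$ is bounded, nondecreasing, independent of $\epsilon$, and $\omega(0+)=0$. By (15), **a process that vanishes at $\mathbf\Lambda^*$ is negligible**, with

$$\delta(\epsilon)=\inf_{n\ge1}\Big[\omega(1/n)+\frac{\epsilon\hat S^2\sup\omega}{2m(1/n)}\Big].$$

This completes A1). For the remaining parts, introduce the conditional means

$$X_{ij}(t):=\mathbb E_tR_{ij}(t),\qquad Y_i(t):=\mathbb E_tq_i(t),\qquad\pi_{ij}(t):=\mathbb E_t[p_{ij}(t)q_{ij}(t)].$$

If $H$ is a median of $h_{ij}$, then $R_{ij}(t)\le C_{ij}(Hp_{ij}^{\max})$ with conditional probability at least $1/2$. Since $\mathbb E_t(R_{ij}(t)-x_{ij}(t))^2\le\hat S^2$, this forces $x_{ij}(t)\le C_{ij}(Hp_{ij}^{\max})+\sqrt2\hat S$. Hence a constant $B$, independent of $\epsilon$ and $t$, bounds $x_{ij}(t)$, $(\mathbb E_tR_{ij}(t)^2)^{1/2}$, and $X_{ij}(t)$ on all links. Thus (12) applies, and (14) gives

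$$e^{\tilde c^{\min}}\lesssim\langle x_{ij}\rangle\lesssim\langle X_{ij}\rangle,\qquad\langle Y_i\rangle\lesssim\langle y_i\rangle,\qquad\langle\pi_{ij}\rangle\lesssim\langle p_i\rangle.\tag{16}$$

The first relation holds because $\langle s_{\nu_{ij}}\rangle\le\log\langle x_{ij}\rangle-\tilde c^{\min}$.

***Lemma 2:*** Under the hypotheses of Theorem 1, with (h1) valid for arbitrarily small $\epsilon$, we have $\Pr[W_i(\mathbf h_i,\mathbf\Lambda^*)=0]=0$ for every $i$.

*Proof:* By (16), no $x_{ij}$ is negligible. We check that no $\pi_{ij}$ is negligible either. For $H,\eta>0$ we have $R_{ij}\le C_{ij}(H\eta)$ unless $h_{ij}>H$ or $p_{ij}q_{ij}>\eta$. The Cauchy–Schwarz and Markov inequalities, and concavity of the square root, give

$$\langle X_{ij}\rangle\le C_{ij}(H\eta)+B\sqrt{\Pr[h_{ij}>H]+\langle\pi_{ij}\rangle/\eta}.$$

If $\pi_{ij}$ were negligible, let $T\to\infty$, $\epsilon\to0$, $\eta\to0$, and $H\to\infty$, in this order. The right side would tend to $0$ by (1), contradicting (16).

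Each of the following statements holds because its failure would make some $x_{ij}$ or $\pi_{ij}$ negligible.

- (a) *$\xi_i^*>0$.* Otherwise $p_i$ vanishes at $\mathbf\Lambda^*$, by (7) and strict monotonicity of $V_i$, while $\langle\pi_{ij}\rangle\lesssim\langle p_i\rangle$.
- (b) *If $\beta_i^*+\xi_i^*>0$, then $\alpha_{ij}^*>0$.* A transmission on $(i,j)$ requires $(\beta_i/p_{ij}^{\max}+\xi_i)\,p_{ij}\le\alpha_{ij}C_{ij}(h_{ij}p_{ij}^{\max})$. If $\alpha_{ij}^*=0$, the resulting bound on $p_{ij}q_{ij}$ tends to $0$ for each $h_{ij}$ as $\mathbf\Lambda\to\mathbf\Lambda^*$. By bounded convergence, $\pi_{ij}$ vanishes at $\mathbf\Lambda^*$.
- (c) *If $\alpha_{ij}^*>0$, then $\nu_{ij}^*>0$.* Otherwise $x_{ij}$ vanishes at $\mathbf\Lambda^*$ by (7).
- (d) *If $\nu_{ij}^*>0$, then $\beta_j^*>0$.* Otherwise $y_j$ vanishes at $\mathbf\Lambda^*$ by (7), while $\langle\pi_{ji}\rangle\le p_{ji}^{\max}\langle Y_j\rangle\lesssim p_{ji}^{\max}\langle y_j\rangle$.

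Chaining (a)–(d) shows that all $\xi_i^*$ and $\beta_i^*$ are positive.

Now suppose that $W_{ij}(h,\mathbf\Lambda^*)=0$, with the maximum attained at $p$. Then $p>0$, because $\beta_i^*>0$ and $C_{ij}(0)=0$. For any $h'>h$, the power $ph/h'$ achieves the same rate at strictly smaller cost, so $W_{ij}(h',\mathbf\Lambda^*)>0$. Hence each $W_{ij}(\cdot,\mathbf\Lambda^*)$ has at most one zero. The claim follows because the gains have no atoms. ∎

It remains to carry out A3). Put $Y_l^*:=\Pr[W_l(\mathbf h_l,\mathbf\Lambda^*)>0]$. By (8), $W_l(\mathbf h_l,\cdot)$ is Lipschitz with the finite constant $L_l(\mathbf h_l):=1+\max_j[C_{lj}(h_{lj}p_{lj}^{\max})+p_{lj}^{\max}]$. Therefore, when $\|\mathbf\Lambda(t)-\mathbf\Lambda^*\|\le\rho$,

$$|Y_l(t)-Y_l^*|\le\Pr\big[\,|W_l(\mathbf h_l,\mathbf\Lambda^*)|\le\rho L_l(\mathbf h_l)\big].$$

By Lemma 2 the right side tends to $0$ with $\rho$. So $Z(t):=\sum_l|Y_l(t)-Y_l^*|$ vanishes at $\mathbf\Lambda^*$, and $\langle Z\rangle\lesssim\delta(\epsilon)$ with $\delta(\epsilon)\to0$.

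Fix a link and let $l$ range over $\mathcal M_i(j)$. Use the $\nu_{ij}$ component of (14) with Jensen's inequality, then $1+\log u\le u$, and then (16), in which all averages are bounded:

$$\langle c_{ij}\rangle\lesssim1+\log\Big[\langle x_{ij}\rangle\prod_l(1-\langle y_l\rangle)\Big]\le\langle x_{ij}\rangle\prod_l(1-\langle y_l\rangle)\lesssim\langle X_{ij}\rangle\prod_l(1-\langle Y_l\rangle).$$

Two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. Applying this twice,

$$\langle X_{ij}\rangle\prod_l(1-\langle Y_l\rangle)\le\langle X_{ij}\rangle\prod_l(1-Y_l^*)+B\langle Z\rangle\le\Big\langle X_{ij}\prod_l(1-Y_l)\Big\rangle+2B\langle Z\rangle.$$

Given the past, different terminals act on independent channels, so $X_{ij}\prod_l(1-Y_l)=\mathbb E_t[R_{ij}\prod_l(1-q_l)]$. A last application of (12) proves i) with $M(\epsilon):=2B\delta(\epsilon)$. ∎

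*Remark 1:* Hypothesis (h1) is a real restriction because $x_{ij}$ and the logarithms in (2) are unbounded. When $\mathbb E[C_{ij}(h_{ij}p_{ij}^{\max})^2]<\infty$, it can be enforced by adding the boxes $x_{ij}\in[x^{\min},x^{\max}]$ and $y_i\le y^{\max}<1$ to (3), with $0<x^{\min}<e^{\tilde c^{\min}}$. The proof covers this variant with one change. In (c), it is $x_{ij}-x^{\min}$ that vanishes at $\mathbf\Lambda^*$, which again contradicts (16).

## V. Nondecreasing Power Penalties

We now allow penalties that are only nondecreasing, such as $V_i=0$. Consider two conditions, both of which were derived above from strict monotonicity:

- (c1) Every connected component contains a link with $\nu_{ij}^*>0$.
- (c2) For every link, either $\xi_i^*>0$ or $C_{ij}$ is strictly increasing.

***Proposition 1:*** Keep the hypotheses of Theorem 1, but let the $V_i$ be nondecreasing. Then ii) and iii) hold. If (c1) and (c2) are satisfied, i) holds as well.

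*Proof:* Strict monotonicity was used only in step (a) of Lemma 2. By (d), (b), and (c), $\nu_{ij}^*>0$ implies $\beta_j^*>0$ and $\nu_{jl}^*>0$ for all $l\in\mathcal N(j)$. So (c1) makes every $\beta_i^*$ and $\alpha_{ij}^*$ positive. The last paragraph of that proof is unchanged if $\xi_i^*>0$. Otherwise $C_{ij}$ is strictly increasing, and keeping the power $p$ at gain $h'$ gives $W_{ij}(h',\mathbf\Lambda^*)>0$. ∎

***Proposition 2:*** There are two networks with $V_i=0$, one violating only (c2) and one violating only (c1), with the following property. For a suitable tie rule and suitable initial multipliers, (h1)–(h3) hold for all small $\epsilon$, yet $c_{ij}(t)\ge1$ in every slot and every transmission collides. Thus (9) fails whenever $M(\epsilon)<1$.

*Proof:* See Appendices A and B. ∎

In both examples $W_i(\mathbf h_i,\mathbf\Lambda^*)=0$ almost surely. This locates the gap in [1, Appendix B]. That argument passes from continuity of $W_i$ to almost everywhere convergence of $\mathbb I\{W_i>0\}$ without excluding ties.

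## VI. Conclusion

We proved the feasibility and optimality theorem of [1] from one drift inequality and the martingale strong law, for strictly increasing power penalties and rates that vanish with the signal to noise ratio. The effect of collisions is controlled by showing that ties between transmission and silence have probability zero at the dual optimum. For nondecreasing penalties the same proof works under (c1) and (c2). If either condition is dropped, terminals can synchronize and deliver nothing.

## Appendix A: Proof of Proposition 2, Step Rates

The appendices are not used in the proof of Theorem 1.

Both examples have two terminals, each sending one flow to the other. Let $U(a)=a$, $V=0$, $p_{ij}^{\max}=1$, $p_i^{\max}=2$, and $\tilde c_{ij}\in[0,1]$. Ties in $p_i$ and $p_{ij}$ go to the largest value, and all other ties go to the smallest. Starting from $\xi_i=0$, we then have $p_i(t)=2$, $p_{ij}(t)=1$, and $\xi_i(t)=0$ for all $t$. No flow is routed back from its destination. We omit indices by symmetry and write $r$ for the forward route.

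For the first example let $a,r\in[0,3]$, let $h$ be uniform on $[1,2]$, and let $C(\gamma)=8\,\mathbb I\{\gamma\ge1\}$. Consider the policy that transmits at full power when $h>3/2$. It is strictly feasible with $(a,r,\tilde c,x,y,p_i)=(0.5,1,0.5,3.9,0.51,1)$, which gives (h2).

To verify (h3), pair the same policy with

$$a=r=1+\log2,\quad\tilde c=\log2,\quad x=4,\quad y=1/2,\quad p_i=1.$$

This point is feasible. It maximizes the Lagrangian in (4) and satisfies complementary slackness at

$$\mathbf\Lambda^*:\quad\lambda=\mu=\nu=1,\quad\alpha=1/4,\quad\beta=2,\quad\xi=0.$$

So $\mathbf\Lambda^*$ minimizes $g$, and $\min g$ equals the utility of this point. The point therefore maximizes the Lagrangian at every dual minimizer. Stationarity in its six interior variables determines the six multipliers, which proves (h3). Condition (c1) holds.

Start at $\mathbf\Lambda(1)=\mathbf\Lambda^*$. Every transmission has rate $8$, so the iteration is deterministic and symmetric. Hence $q_1(t)=q_2(t)$ and all transmissions collide, while $c(t)\ge1$.

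It remains to check (h1). Within distance $1/8$ of $\mathbf\Lambda^*$, the norm $\|\mathbf s\|$ is bounded by some $\hat S$. There, (5) and (6) give

$$\|\mathbf\Lambda(t+1)-\mathbf\Lambda^*\|^2\le\|\mathbf\Lambda(t)-\mathbf\Lambda^*\|^2-2\epsilon[g(\mathbf\Lambda(t))-g(\mathbf\Lambda^*)]+\epsilon^2\hat S^2.$$

Take $\epsilon\hat S\le1/16$ and $\epsilon\hat S^2\le2m(1/16)$. A distance below $1/16$ then grows to at most $1/8$, and a distance in $[1/16,1/8]$ does not grow. The iterates never leave the ball, so (h1) holds. ∎

The same example shows that (1) is needed in Theorem 1. Take $C\equiv8$ and $V(p)=p^2$, use zero transmit power throughout, and set $p_i=0$ at the optimal point. Optimality of $p_i=0$ forces $\xi^*\le V'(0)=0$, and the rest is unchanged.

## Appendix B: Proof of Proposition 2, Slack Capacity

Now let $a\in[0,1/2]$, $r\in[0,1]$, and $C(\gamma)=\log(1+\gamma)$, so that (c2) holds. Let $h$ be uniform on the interval where $|C(h)-R_0|\le\eta$. The constants $R_0>4$ and $\eta\in(0,R_0-4)$ are chosen below.

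Transmitting at full power half of the time permits $x(1-y)>1$. So the largest possible utility is attained at a strictly feasible point, with $a=1/2$, $r=3/4$, and $\tilde c=0$. This gives (h2) and $g(\mathbf\Lambda)\ge g(0)+\sigma\|\mathbf\Lambda\|$ for some $\sigma>0$. Thus (h3) holds with $\mathbf\Lambda^*=0$.

Start from $\lambda=\mu=\xi=0$. Then $\mu(t)=0$, $\tilde c(t)=0$, and $c(t)=1$ for all $t$. For each link, consider $\mathbf v=(\alpha_{ij},\beta_j,\nu_{ij})/\epsilon$. As long as $\mathbf v$ stays in the region $\alpha>0$, $0<\nu<\beta$, it obeys

$$\mathbf v\mapsto\mathbf v-\nabla G(\mathbf v)-(R_{ij},-q_j,0),\qquad G(\alpha,\beta,\nu):=\nu\log\frac{\nu^2}{\alpha\beta}-2\nu+\beta.\tag{17}$$

This recursion does not involve $\epsilon$. We construct a stable orbit on which both terminals transmit exactly in the odd slots.

*The orbit.* For $u\in[0.5,0.51]$ put

$$d:=(1-u)(20/u+u)-20,\qquad x_1:=e^{-d}/u,\qquad x_2:=e^d/(1-u),$$

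and let $F(u):=20/x_1-(20+d)/x_2-x_2$. The function $d$ decreases from $1/4$ at $u=1/2$ to $0$ at some $u_0<0.51$. Moreover,

$$F(1/2)=8e^{1/4}-10.125\,e^{-1/4}>0,\qquad F(u_0)=20(2u_0-1)-\frac1{1-u_0}<0.$$

Fix a zero $u\in(1/2,u_0)$ of $F$. Then $x_1<x_2<3$ and $R_0:=x_1+x_2\ge2/\sqrt{u(1-u)}>4$. Define

$$\mathbf v_1:=20\Big(\frac1{x_1},\frac1u,1\Big),\qquad\mathbf v_2:=(20+d)\Big(\frac1{x_2},\frac1{1-u},1\Big).$$

The definition of $d$ and the equation $F(u)=0$ give $\mathbf v_2-\mathbf v_1=(-x_2,u,d)$. Also, $\nabla G(\mathbf v_1)=(-x_1,1-u,-d)$ and $\nabla G(\mathbf v_2)=(-x_2,u,d)$. So (17) maps $\mathbf v_1$ to $\mathbf v_2$ when $(R_{ij},q_j)=(R_0,1)$, and it maps $\mathbf v_2$ to $\mathbf v_1$ when $(R_{ij},q_j)=(0,0)$. These inputs agree strictly with the access rule, which compares $\alpha R_0$ with $\beta$, because

$$R_0/x_1>2>1/u,\qquad R_0/x_2<2<1/(1-u).\tag{18}$$

*Stability.* The Hessian of $G$ is $(\mathbf b\mathbf b^\top+\mathbf b'\mathbf b'^\top)/\nu$, where $\mathbf b=(\nu/\alpha,0,-1)$ and $\mathbf b'=(0,\nu/\beta,-1)$. At $\mathbf v_k$ it is positive semidefinite, has norm at most $12/20$, and has kernel spanned by $\mathbf v_k$. Hence $I-\nabla^2G(\mathbf v_k)$ fixes the multiples of $\mathbf v_k$ and strictly shortens every other vector. Since $\mathbf v_1$ and $\mathbf v_2$ are not parallel, the Jacobian of the two-slot map at $\mathbf v_1$ has norm below $1$.

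That map therefore sends every sufficiently small ball around $\mathbf v_1$ into a strictly smaller concentric ball. Choose the ball, and then $\eta$, so small that two properties hold for every rate within $\eta$ of $R_0$: the ball is still mapped into itself, and the access decisions given by (18) are unchanged.

Start both links at $\mathbf v_1$, that is, with multipliers $\epsilon\mathbf v_1$. By induction, both terminals transmit exactly in the odd slots, for every channel realization. All transmissions collide. The rescaled multipliers stay in a compact subset of the region where (17) applies, so (h1) holds with $\hat S$ independent of $\epsilon$. ∎

## References

[1] Y. Hu and A. Ribeiro, "Optimal wireless networks based on local channel state information," *IEEE Trans. Signal Process.*, vol. 60, no. 9, 2012, doi: 10.1109/TSP.2012.2202110.

[2] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Process.*, vol. 58, no. 12, pp. 6369–6386, Dec. 2010.

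[3] M. J. Neely, "Queue stability and probability 1 convergence via Lyapunov optimization," arXiv:1008.3519, 2010.

[4] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

[5] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, no. 1, pp. 73–101, 1964.

[6] Y. Zhang, D. Huo, Y. Chen, and Q. Xie, "A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression," arXiv:2504.08178, 2025.
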